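\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{problem}{\bf Problem}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\mt}{\mathcal{D}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rn}{\mathbb{R}^{n}}
\newcommand{\tos}{\stackrel{\sigma}{\to}}

\title{\LARGE \bf
A Direct Proof of the Finite Bisimulation Theorem for Switched Linear Systems with a Common Polyhedral Lyapunov Function
}
\author{Claude}
\date{Autonomous unpublished manuscript}

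\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we revisit an abstraction algorithm of Aydin Gol, Ding, Lazar and Belta. Its input is a discrete-time switched linear system with a common infinity norm Lyapunov function, observed through polytopes that lie between two sublevel sets, the smaller of which is made absorbing. Their main theorem states that the algorithm terminates and returns a finite bisimulation quotient. We give a simpler proof, for the same algorithm and under the same assumptions. The original proof is an induction over a chain of truncated transition systems. We instead follow a single point through the computation and obtain one identity for the output. This identity shows both that the returned partition is a bisimulation and that the returned transitions are those of its quotient.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

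Finite abstractions make the tools of formal methods available for the analysis and control of dynamical systems. A bisimulation quotient is an exact abstraction: temporal logic questions about the system can be answered on the quotient. For an infinite system, however, a finite bisimulation need not exist, and partition refinement may run forever \cite{Tabuada}. Each construction therefore needs its own proof of termination and correctness.

In this paper, we focus on the construction of Aydin Gol, Ding, Lazar and Belta \cite{GDLB}, which extends an algorithm for autonomous linear systems \cite{DLB} to switched linear systems. The region between two sublevel sets of a common polyhedral Lyapunov function is cut into slices, so that every transition from it leads to a lower slice. The slices are then visited from the inside out, and the partition is refined by the predecessor sets of their cells. The main result \cite[Thm.~4.1]{GDLB} is that this algorithm returns a finite bisimulation quotient in finite time. The proofs in \cite{GDLB,DLB} attach a truncated transition system to each sublevel set, and show by induction that each iteration extends a bisimulation from one truncation to the next.\footnote{Numbering and comparisons refer to the arXiv texts of \cite{GDLB,DLB}. A journal version of \cite{GDLB} appeared as \cite{GDLBj}; we have not compared our argument with its full text.}

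We propose to drop this induction. The cells whose predecessors are computed are never split afterwards, so they are cells of the output. Consequently, the transitions collected by the cell of a fixed point $x$ lead exactly to the output cells that contain successors of $x$. The theorem is immediate from this identity. We use no result of \cite{GDLB,DLB} without proof. The only external fact we need is that linear programs can be solved, which makes the set operations effective.

The slices, their descent property and the algorithm are due to \cite{GDLB,DLB}. Closely related ideas are known for finite acyclic automata and graphs, which can be minimized in order of increasing rank \cite{Revuz,DPP,HFH}. In particular, the principle that a block splits only blocks of higher rank underlies the algorithm of Dovier, Piazza and Policriti \cite{DPP}. The correctness proof in \cite{HFH} is again an induction on the rank. The set of successor cells of a state is its \emph{signature} in the sense of \cite{BO}. Our identity says that the map from points to cells is a homomorphism, and it is standard that such a map induces a bisimulation \cite{Rutten}. Our contribution is to combine these ideas into a direct proof of the theorem of \cite{GDLB}.

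Sec.~\ref{sec:prelim} fixes the notation and Sec.~\ref{sec:problem} states the abstraction problem. The algorithm and the proof are in Sec.~\ref{sec:genBis}. Sec.~\ref{sec:arb} applies the identity to arbitrary switching, and Sec.~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

A subset of $\rn$ is \emph{semi-linear} if it is described by a Boolean combination of finitely many linear inequalities. Unions, intersections and differences of such sets are semi-linear. So is the preimage under a matrix $A$, which is obtained by substituting $Ax$ for $x$.

Emptiness of a semi-linear set is decidable. Indeed, the set is a finite union of sets $\{x \mid Hx\leq g,\ H'x<g'\}$. Such a set is nonempty exactly when the linear program
\[
\max\{t \mid Hx\leq g,\ H'x+t\mathbf{1}\leq g',\ t\leq 1\}
\]
is feasible with positive value, and a linear program can be solved with finitely many arithmetic operations and comparisons \cite{Schrijver}. As is implicit in \cite{GDLB}, these operations are taken to be exact.

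\subsection{Transition systems and bisimulations}

\begin{definition}
A \emph{transition system} $\TS=(Q,\Sigma,\to,\Pi,h)$ has states $Q$, inputs $\Sigma$, transitions ${\to}\subseteq Q\times\Sigma\times Q$, observations $\Pi$ and an observation map $h:Q\to 2^{\Pi}$. We write $x\tos x'$ for a transition $(x,\sigma,x')$.
\end{definition}

The members of a partition $P$ of $Q$ are nonempty and are called \emph{cells}. We write $[x]$ for the cell containing $x$, and $x\sim y$ if $[x]=[y]$. The partition is \emph{observation preserving} if $h$ is constant on every cell.

\begin{definition}\label{def:quot}
Let $P$ be observation preserving. The \emph{quotient} $\TS/_{\sim}$ has the cells as states, each observed as its points are. Its transitions are the triples $([x],\sigma,[x'])$ with $x\tos x'$.
\end{definition}

\begin{definition}\label{def:bisim}
The relation $\sim$ is a \emph{bisimulation} if $P$ is observation preserving and, whenever $x\sim y$ and $x\tos x'$, some $y'$ satisfies $y\tos y'$ and $x'\sim y'$.
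\end{definition}

\subsection{Polyhedral Lyapunov functions}

Let $\{A_\sigma\}_{\sigma\in\Sigma}$ be a finite family of real $n\times n$ matrices, and let $L\in\mathbb{R}^{l\times n}$ have rank $n$. We call $V(x)=\|Lx\|_\infty$ a \emph{common polyhedral Lyapunov function} with rate $\rho\in(0,1)$ if
\begin{equation}\label{eq:LF}
V(A_\sigma x)\leq\rho V(x)\quad\text{for all } x\in\rn,\ \sigma\in\Sigma.
\end{equation}
Its sublevel sets are described by finitely many linear inequalities.

\section{PROBLEM FORMULATION}\label{sec:problem}

The setting is that of \cite{GDLB}. We are given the switched linear system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_k}x_k,\qquad \sigma_k\in\Sigma,
\end{equation}
together with $V$ and $\rho$ satisfying \eqref{eq:LF}. Two levels $0<\Gamma_\mt<\Gamma_\mx$ determine the \emph{working set} and the \emph{target set},
\[
\mx=\{x\mid V(x)\leq\Gamma_\mx\},\qquad \mt=\{x\mid V(x)\leq\Gamma_\mt\}.
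\]
The observed regions are finitely many disjoint polytopes $\mr_r\subseteq\mx\setminus\mt$, $r\in R$.

\begin{definition}
The \emph{embedding transition system} $\TS_e$ has state set $\mx$ and input set $\Sigma$. For every $\sigma\in\Sigma$, its transitions are
\[
x\tos A_\sigma x\ \text{ if } x\in\mx\setminus\mt,\qquad x\tos x\ \text{ if } x\in\mt.
\]
The observation is $\{r\}$ on $\mr_r$, it is $\{\Pi_\mt\}$ on $\mt$ for an additional symbol $\Pi_\mt$, and it is $\emptyset$ elsewhere.
\end{definition}

By \eqref{eq:LF}, these transitions stay in $\mx$. The states with a $\sigma$-transition into a set $C\subseteq\mx$ form the set
\begin{equation}\label{eq:pre}
\pre(C,\sigma)=(C\cap\mt)\cup\{x\in\mx\setminus\mt\mid A_\sigma x\in C\},
\end{equation}
which is semi-linear whenever $C$ is. Let $P_\mx$ be the partition of $\mx$ according to the value of the observation.

\begin{example}\label{ex:one}
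Take $n=1$, $A_1=1/2$, $A_2=-1/2$, $V(x)=|x|$ and $\rho=1/2$. Let $\mx=[-4,4]$ and $\mt=[-1,1]$, with one region $\mr_1=[3/2,2]$.
\end{example}

\begin{problem}\label{prob:main}
From the data above, compute a finite observation preserving partition of $\mx$ whose relation $\sim$ is a bisimulation of $\TS_e$, together with the quotient $\TS_e/_{\sim}$.
\end{problem}

\section{GENERATING THE BISIMULATION QUOTIENT}\label{sec:genBis}

Let $N\geq1$ be the least integer with $\rho^{-N}\Gamma_\mt\geq\Gamma_\mx$. Put $\Gamma_j=\rho^{-j}\Gamma_\mt$ for $0\leq j<N$, and $\Gamma_N=\Gamma_\mx$. The \emph{slices}
\[
\cS_0=\mt,\qquad \cS_j=\{x\mid \Gamma_{j-1}<V(x)\leq\Gamma_j\},\quad 1\leq j\leq N,
\]
partition $\mx$. For $x\in\cS_j$ with $j\geq1$, \eqref{eq:LF} gives
\begin{equation}\label{eq:descent}
V(A_\sigma x)\leq\rho\Gamma_j\leq\rho^{1-j}\Gamma_\mt=\Gamma_{j-1}.
\end{equation}
Thus every transition from outside $\mt$ leads to a lower slice. In particular, no transition ends in $\cS_N$.

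Alg.~\ref{alg:main} is Algorithm~1 of \cite{GDLB}, with its subroutines written out: step~\ref{st:pre} is $\mathtt{ComputePre}$, and steps~\ref{st:loop}--\ref{st:add} are $\mathtt{RefineUpdate}$. We refer to steps~\ref{st:pre}--\ref{st:add} as the \emph{call} $(\sigma,C)$. The transitions recorded from a cell $B$ are stored as a set $\out(B)$ of pairs (input, target cell). The initial partition $P_0$ consists of the nonempty intersections of a cell of $P_\mx$ with a slice. Its only cell in $\cS_0$ is $\mt$.

\begin{algorithm}[h]
\caption{Abstraction algorithm of \cite{GDLB}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $P=P_0$.
\STATE Set $\out(\mt)=\{(\sigma,\mt)\mid\sigma\in\Sigma\}$, and $\out(B)=\emptyset$ for all other $B\in P$. \label{st:init}
\FOR{$i=0,\ldots,N-1$}
\FOR{each $C\in P$ with $C\subseteq\cS_i$ and each $\sigma\in\Sigma$}
\STATE Compute $W=\pre(C,\sigma)$. \label{st:pre}
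\FOR{each $B\in P$ with $B\cap W\neq\emptyset$} \label{st:loop}
\STATE Replace $B$ by $B\cap W$ and, if nonempty, $B\setminus W$. Give each piece a copy of $\out(B)$. \label{st:split}
\STATE Add $(\sigma,C)$ to $\out(B\cap W)$. \label{st:add}
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Return $P$, the observation of each cell, and the transitions $(B,\sigma,C)$ with $B\in P$, $(\sigma,C)\in\out(B)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
We have made explicit three conventions that are tacit in \cite{GDLB}. A loop ranges over the cells present when it is entered. Empty pieces are discarded. A state is identified with its cell, so a cell contained in $W$ remains the same state. Accordingly, a call \emph{splits} $B$ only if $B$ meets both $W$ and its complement.
\end{remark}

\begin{proposition}\label{prop:frozen}
Iteration $i$ of Alg.~\ref{alg:main} splits no cell in $\cS_0\cup\dots\cup\cS_i$.
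\end{proposition}
\begin{proof}
Consider a call $(\sigma,C)$ with $C\subseteq\cS_i$. By \eqref{eq:descent}, $\pre(C,\sigma)$ misses every $\cS_j$ with $1\leq j\leq i$. By \eqref{eq:pre}, it contains $\mt$ if $i=0$, since then $C=\mt$, and it misses $\mt$ if $i>0$.
\end{proof}

\begin{theorem}[\cite{GDLB}, Thm.~4.1]\label{thm:main}
Under the assumptions of Sec.~\ref{sec:problem}, Alg.~\ref{alg:main} terminates, and its output solves Prob.~\ref{prob:main}.
\end{theorem}
\begin{proof}
A call at most doubles the number of cells, so every loop is finite. Every step is an effective operation on semi-linear sets. Hence the algorithm terminates. It returns a finite refinement of $P_0$, which is therefore observation preserving. Let $[x]$ denote the returned cell containing $x$.

By Prop.~\ref{prop:frozen}, the cells in $\cS_i$ do not change in iteration $i$ or later. So the calls are exactly the pairs $(\sigma,C)$ in which $C$ is a \emph{returned} cell outside $\cS_N$.

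Now fix $x\in\mx$, and watch $\out(B)$ for the current cell $B$ containing $x$. Step~\ref{st:split} leaves this set unchanged. Step~\ref{st:add} of the call $(\sigma,C)$ adds the pair $(\sigma,C)$ to it exactly when $x$ has a $\sigma$-transition into $C$. Any pairs placed in it by step~\ref{st:init} have this property too. Since no transition ends in $\cS_N$, on return we have
\begin{equation}\label{eq:key}
\out([x])=\{(\sigma,[x'])\mid x\tos x'\}\qquad\text{for all } x\in\mx.
\end{equation}

By \eqref{eq:key}, the returned transitions are those of Def.~\ref{def:quot}. Moreover, if $x\sim y$ and $x\tos x'$, then $(\sigma,[x'])$ lies in $\out([x])=\out([y])$. So \eqref{eq:key}, applied to $y$, gives $y\tos y'$ with $[y']=[x']$. Hence $\sim$ is a bisimulation.
\end{proof}

\begin{example}[Example \ref{ex:one} continued]
Here $N=2$ and $P_0=\{\mt,\mr_1,E,\cS_2\}$, where $E=\cS_1\setminus\mr_1$. Iteration $0$ splits nothing and directs $\mr_1$ and $E$ to $\mt$. Iteration $1$ splits $\cS_2$ into $[3,4]$, $[-4,-3]$ and $\{x\mid 2<|x|<3\}$. The point $7/2$ has the successors $7/4\in\mr_1$ and $-7/4\in E$. In any order of the calls, its cell collects exactly $(1,\mr_1)$ and $(2,E)$, as \eqref{eq:key} states.
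\end{example}

\begin{remark}[Comparison with the original proof]
Both proofs use the descent property, which is \cite[Prop.~4.1]{GDLB} and is reproved in \eqref{eq:descent}. The proof in \cite{GDLB} then introduces truncated systems $\TS_e(i)$, truncated partitions $\tilde P_i$ and their relations $\sim_i$. It checks a base case and an inductive step \cite[Prop.~4.2]{GDLB}, which distinguishes successors in $\cS_i$ from successors in lower slices. The second case relies on transitions recorded in earlier iterations being still valid. Prop.~\ref{prop:frozen} is the reason they are. Once it is stated, the truncations, the induction on bisimulations and that case distinction are all unnecessary.
\end{remark}

\begin{remark}[Comparison with output equivalence]
A finite bisimulation can also be obtained classically, by identifying states that generate the same observations under all input words \cite{Moore}; see also \cite{Tavassoli}. There are finitely many classes, because every trajectory is in $\mt$ after $N$ steps. This does not prove Thm.~\ref{thm:main}, which concerns the partition and the transitions computed by Alg.~\ref{alg:main}. The two partitions may even differ. If both matrices in Example~\ref{ex:one} are replaced by $0$ and $\mr_1$ is removed, there are two output classes, while Alg.~\ref{alg:main} returns three cells.
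\end{remark}

\section{ARBITRARY SWITCHING}\label{sec:arb}

Since the algorithm is unchanged, the temporal logic synthesis and verification procedures of \cite[Sec.~V]{GDLB} apply to its output as before. Verification under arbitrary switching uses the non-deterministic system $\TS_e^A$, obtained from $\TS_e$ by replacing every input with a single symbol $\epsilon$. The bisimulation result needed for it is proved separately in \cite{GDLB}. It also follows from \eqref{eq:key}.

\begin{proposition}
Replacing every input by $\epsilon$ in the output of Alg.~\ref{alg:main} gives a bisimulation quotient of $\TS_e^A$.
\end{proposition}
\begin{proof}
Replacing the first entry of every pair by $\epsilon$ on both sides of \eqref{eq:key} gives the same identity for $\TS_e^A$. The last paragraph of the proof of Thm.~\ref{thm:main} uses only this identity and the preservation of observations, so it applies again.
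\end{proof}

\section{Conclusions}\label{sec:concl}

We gave a direct proof that the algorithm of \cite{GDLB} computes a finite bisimulation quotient of a switched linear system on a sublevel set of a common polyhedral Lyapunov function, with a smaller sublevel set made absorbing. The Lyapunov inequality ensures that predecessors are computed only for cells of the output. Following one point then yields \eqref{eq:key}, which contains both the bisimulation property and the correctness of the returned transitions.

\end{document}
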